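\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P(\beta,L)}
\newenvironment{pf}[1]{\medskip\noindent{\bf Proof of #1.}\quad}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\sc\Large Exact Rates for Cosine and Pearson Nearest Neighbor Collaborative Recommendation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A neighborhood recommender predicts a rating from those of similar users. Biau, Cadre and Rouvi\`ere gave sufficient conditions for the consistency of the cosine-type $k$-nearest neighbor rule, and an upper bound on its risk, in a model where every user eventually rates every item. We allow any pattern of missing entries that is independent of the ratings. We give necessary and sufficient conditions for consistency, and the exact order of the worst-case risk for every $k$. We do the same for a rule based on the Pearson correlation, a case which those authors left open, and find that its variance contains an unavoidable factor $\log k$. Finally, we determine the minimax risk over all procedures. For smoothness $\beta>0$ it is of order $(1+N)^{-\beta/(2\beta+D)}$. Here $N$ counts the users who have rated the target and all $q$ items rated by the new user, and $D$ is $q-1$ for the cosine and $q-2$ for the correlation. The other users, however numerous, do not improve this rate.
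\end{abstract}

\section{Introduction}
To guess how much a customer will like a film, a collaborative recommender looks for customers with comparable tastes and combines their opinions of that film. Since the early systems of Resnick et al.\ \cite{Res} and Shardanand and Maes \cite{SM}, tastes have mostly been compared through the Pearson correlation or the cosine of two rating vectors, computed on the items which both users have rated.

\bigskip
A statistical theory of such rules, for a fixed set of items and a growing number of users, was begun by Biau, Cadre and Rouvi\`ere \cite{BCR}. In their model, users arrive one by one, reveal their ratings independently, and end up rating all the items used for comparison. They prove that the cosine-type $k$-nearest neighbor (NN) estimate is consistent, and they bound its risk under a Lipschitz condition when the new user has rated at least four items. They give no lower bound, and they leave the Pearson similarity as an open problem \cite[Remark 2.2]{BCR}.

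\bigskip
Later analyses of neighborhood methods, such as Li et al.\ \cite{LSSY} and Sadhukhan et al.\ \cite{SPD}, use latent variable models in which the number of items must grow too. The literature on missing covariates is closer to our setting. Ma et al.\ \cite{MWS} obtain minimax rates for regression, up to logarithmic factors, in terms of the sample sizes of groups of observation patterns. Sell et al.\ \cite{SBC} show for classification, again up to logarithmic factors, that the rate at which an interaction can be learned is governed by the observations containing all its variables. We borrow that idea. However, the regression functions of recommendation obey an equivariance constraint, for many subsets of items at once, and the usual perturbations violate it (see Remark \ref{uniform}).

\bigskip
The present paper strengthens the consistency theorem and the rate theorem of \cite{BCR} in three ways.
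\begin{enumerate}
\item We drop all assumptions on the dynamics of the database. The sufficient conditions for consistency become an equivalence, and the upper bound becomes a smaller, two-sided bound which is valid from two rated items on.
\item We treat the Pearson similarity. The direct analogue of the cosine-type rule can be inconsistent for every choice of $k$. A weighted version is consistent, and its best rate misses the minimax rate by an exact power of a logarithm. Thresholding the correlation removes this loss.
\item We find the minimax risk up to constants, for every observation pattern and every degree of smoothness, among procedures with access to all revealed ratings.
\end{enumerate}
The main new ingredient is a family of rating distributions, built from two martingales, which satisfy the equivariance constraint on every subset of items and cannot be told apart from incomplete rows.

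\bigskip
Section 2 describes the model and the estimates. Section 3 discusses the regression function and constructs this family. Consistency is the subject of section 4 and rates of convergence that of section 5. Technical lemmas are gathered in section 6.

\section{A model with arbitrary rating patterns}
\subsection{Ratings and observation pattern}
There are $d+1$ items, rated on a scale $[1,s]$ with $s>1$. The preferences of the new user and of the $n$ database users are independent pairs $(\bX,Y)$, $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ with a common law $P$ on $[1,s]^d\times[1,s]$. The last coordinate refers to the target item. For $m\subset\{1,\dots,d\}$, we write $\bX_m$ and $\bX_{i,m}$ for the subvectors indexed by $m$.

The new user has rated a random set $M\subset\{1,\dots,d\}$. At time $n$, user $i$ has rated a set $M_i^{(n)}\subset\{1,\dots,d\}$, and $\cR_n\subset\{1,\dots,n\}$ is the set of users who have rated the target. We call
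$$\mathcal O_n=(M,\cR_n,M_1^{(n)},\dots,M_n^{(n)})$$
the {\it pattern}. It is independent of the preferences, and its law is otherwise arbitrary. The users in
$$\cL_n=\{i\in\cR_n: M\subset M_i^{(n)}\}$$
are called {\it complete}, and $N_n=|\cL_n|$ is their number.

The {\it sequential model} of \cite{BCR} is a special case. There, $M_i^{(n)}=M_i^{n+1-i}$, where the sequences $(M_i^j)_{j\ge1}$ are i.i.d., increase to $\{1,\dots,d\}$, and start from a set distributed as $M$. These sequences, $M$ and the non-empty set $\cR_n$ are independent.

\subsection{Two similarities}
Let $m\neq\emptyset$ and $x\in\R^m$. Put $\ell(x)=0$ in the {\it cosine case} and $\ell(x)=|m|^{-1}\sum_{j\in m}x_j$ in the {\it Pearson case}. With $\one=(1,\dots,1)$, set
$$\sigma(x)=\|x-\ell(x)\one\|,\qquad u(x)=\frac{x-\ell(x)\one}{\sigma(x)},$$
and $u(x)=\one/\sqrt{|m|}$ if $\sigma(x)=0$. Thus $x=\ell(x)\one+\sigma(x)u(x)$ always holds. The product $\langle u(x),u(x')\rangle$ is the cosine or the correlation of $x$ and $x'$, a constant vector being uncorrelated with all nonconstant ones. The map $u$ takes its values in a set $\Sigma_m$ which is a unit sphere of dimension
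$$D(m)=|m|-1\ \ \mbox{(cosine)},\qquad D(m)=|m|-2\ \ \mbox{(Pearson)},$$
together with one isolated point in the Pearson case. We assume throughout that $D(M)\ge1$, since otherwise the similarity takes only finitely many values.

Let $J_i=M\cap M_i^{(n)}$. Using the penalty of \cite{BCR} for small overlaps, we define
$$S_i=\frac{|J_i|}{|M|}\,\langle u(\bX_{J_i}),u(\bX_{i,J_i})\rangle,\qquad \ell_i=\ell(\bX_{i,J_i}),\qquad \sigma_i=\sigma(\bX_{i,J_i}),$$
all three being $0$ if $J_i=\emptyset$.

\subsection{The statistical problem}
We wish to estimate $\eta=\E[Y\,|\,M,\bX_M]$. An {\it estimate} $\hat\eta$ is any measurable function of the pattern and of all revealed ratings, including those outside $M$. Its risk given the pattern is
$$r_n(\hat\eta,P)=\E\big[\,|\hat\eta-\eta|\;\big|\;\mathcal O_n\big].$$
Let $k_n\ge1$ be an integer, which may depend on the pattern. Let $I_n$ consist of the $k_n$ users of $\cR_n$ with the largest $S_i$, ties being broken by indices, and put $I_n=\emptyset$ if $|\cR_n|<k_n$. In the cosine case we study
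\begin{equation}\label{cos}
\eta_n=\frac{\sigma(\bX_M)}{k_n}\sum_{i\in I_n,\,J_i\ne\emptyset}\frac{Y_i}{\sigma_i},
\end{equation}
which is exactly the estimate of \cite{BCR}. In the Pearson case we study
\begin{equation}\label{pea}
\eta_n=\Pi\left(\ell(\bX_M)+\sigma(\bX_M)\,\frac{\sum_{i\in I_n}\sigma_i(Y_i-\ell_i)}{1+\sum_{i\in I_n}\sigma_i^2}\right),
\end{equation}
where $\Pi$ is the projection onto $[1,s]$. This rule combines the standardized ratings $(Y_i-\ell_i)/\sigma_i$ of Herlocker et al.\ \cite{Her} with weights proportional to $\sigma_i^2$. Example \ref{zscore} shows why weights are needed.

\bigskip
Statements that do not name a case hold in both. The letters $c$ and $C$ stand for positive constants depending only on $d$, $s$ and the parameters $\beta$, $L$ introduced below, and $a\asymp b$ means $cb\le a\le Cb$. When the pattern is fixed, expectations are conditional on it and we write $m,D,N,k$ for $M,D(M),N_n,k_n$. We then also write $\ell,\sigma,U$ for $\ell(\bX_m),\sigma(\bX_m),u(\bX_m)$, and $U_i=u(\bX_{i,m})$. Finally, $r_0=\sqrt{2/d}\le 1$.

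\section{The regression function}
The form of the estimates leads to the condition
$$\E[Y\,|\,\bX_m]=\ell(\bX_m)+\sigma(\bX_m)\,\varphi_m(u(\bX_m))\quad\mbox{a.s.}\eqno(\mathbf F_m)$$
for some measurable $\varphi_m$. We say that $P$ satisfies $(\mathbf F)$ if $(\mathbf F_m)$ holds whenever $\prob(M=m)>0$. In the cosine case this is assumption $(\mathbf F)$ of \cite{BCR}, which is necessary for consistency by their Theorem 3.1.

For $\beta>0$ and $r=\lceil\beta\rceil-1$, let $\mathcal H(\beta,L)$ be the set of functions on the closed unit ball whose partial derivatives of orders $0,\dots,r$ are bounded by $L$, those of order $r$ being H\"older with exponent $\beta-r$ and constant $L$. Fix $L\ge3$. We denote by $\cP$ the set of laws which satisfy $(\mathbf F_m)$ with $\varphi_m\in\mathcal H(\beta,L)$ for {\it every} non-empty $m$.

Imposing the condition on every $m$ makes our lower bounds stronger. Our upper bounds use it only for $m=M$. In particular, they hold with $\beta=1$ under the Lipschitz assumption of \cite{BCR}.

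\begin{rem}\label{uniform}
Under $(\mathbf F)$, incomplete users may determine the regression function entirely. Take the cosine case with $\bX$ uniform on $[1,s]^2$. Let $g$ be the difference of two continuous regression functions, homogeneous of degree one, which give the same $\E[Y|X_1]$ and the same $\E[Y|X_2]$. Then $\int_{1/x}^{s/x}g(1,v)\,dv=x^{-2}\int_1^sg(x,t)\,dt=0$. Differentiation gives $g(x,1)=sg(x,s)$, and likewise $g(1,y)=sg(s,y)$. Hence
$$g(x,1)=sx\,g(1,s/x)=s^2x\,g(s,s/x)=s^3g(x,1).$$
So $g(x,1)=0$, by symmetry $g(1,y)=0$, and therefore $g=0$.
\end{rem}

The next proposition shows that other designs hide a rich set of regression functions from all incomplete users.

\begin{pro}\label{hard}
Let $\beta>0$ and $D=D(m)\ge1$, and number the items so that $m=\{1,\dots,q\}$. There is a constant $\alpha_0>0$ such that, for every integer $K\ge1$, one can find a finitely valued vector $\bX$ and two functions $Z$ and $\chi$ of $\bX_m$ as follows. The variable $Z$ is uniform on a set $\mathcal Z$ with $|\mathcal Z|\ge K^D$, and $c\le|\chi|\le1$. For every $\theta\in[-\alpha_0K^{-\beta},\alpha_0K^{-\beta}]^{\mathcal Z}$, the conditions
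$$Y\in\{1,s\},\qquad \E[Y\,|\,\bX]=X_q+\theta_Z\,\chi$$
define a law $P_\theta$, and:
\begin{enumerate}
\item[$(i)$] $P_\theta\in\cP$ and $1/4\le P_\theta(Y=s\,|\,\bX)\le3/4$;
\item[$(ii)$] if $m'\not\supset m$, the law of $(\bX_{m'},Y)$ does not depend on $\theta$;
\item[$(iii)$] $\sigma(\bX_m)\ge c$, and $\prob(\|u(\bX_m)-v\|<r_0)\ge c$ for every value $v$ of $u(\bX_m)$.
\end{enumerate}
\end{pro}

\begin{pf}{Proposition \ref{hard}}
{\it Step 1: two martingales.} Take independent variables $\xi_j,G_j$, $2\le j\le q$, with $\xi_j$ uniform on $\{-1,1\}$ and $G_j$ uniform on $\{1+i/K:0\le i<K\}$. In the Pearson case, take $G_2=1$ instead. Put
$$Z_1=0,\qquad Z_j=Z_{j-1}+4^j\xi_jG_j .$$
The vector $Z=(Z_1,\dots,Z_q)$ is uniform on $2^{q-1}K^D$ points of $K^{-1}\mathbb Z^q$, and $4^j/3\le|Z_j-Z_i|\le 8\cdot4^j/3$ for $i<j$.

Let $B=4^{q+1}$ and $a_j=(3B)^j$. Independently of $Z$, generate a Markov chain $\varepsilon=(\varepsilon_1,\dots,\varepsilon_q)$ from $\varepsilon_0=0$ by
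$$\prob(\varepsilon_j=\pm a_j\,|\,\varepsilon_{j-1})=\tfrac12(1\pm\varepsilon_{j-1}/a_j).$$
This is a centered martingale, and each $e\in\prod_j\{-a_j,a_j\}$ has probability $\pi(e)\ge4^{-q}$. Define
$$\chi=\frac{4^{-q}}{\pi(\varepsilon)}\prod_{j=1}^q{\rm sign}(\varepsilon_j).$$
Then $4^{-q}\le|\chi|\le1$. Summing over the two values of $\varepsilon_i$ gives
\begin{equation}\label{cancel}
\E[\chi\,|\,Z,(\varepsilon_j)_{j\ne i}]=0,\qquad i=1,\dots,q.
\end{equation}
Let $h=h_0/K$, where the constant $h_0\le1/a_q$ is chosen in Step 3. Put $W_j=Z_j+h\varepsilon_j$ for $j\le q$ and $W_j=0$ for $j>q$. Then
\begin{equation}\label{gaps}
|W_j|\le B\ \mbox{ for all }j,\qquad 1\le|W_j-W_i|\le B\ \mbox{ for } i<j\le q.
\end{equation}
Finally, set
$$\bX=s_0\one+\lambda W,\qquad s_0=\frac{1+s}2,\qquad\lambda=\frac{s-1}{8B}.$$
If $\alpha_0\le(s-1)/8$, then $|X_q+\theta_Z\chi-s_0|\le(s-1)/4$. We may therefore draw $Y\in\{1,s\}$ with mean $X_q+\theta_Z\chi$ given $(Z,\varepsilon)$, and both values have conditional probability at least $1/4$.

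\medskip
{\it Step 2: subsets not containing $m$.} Let $i\in m\setminus m'$. The vector $\bX_{m'}$ is a function of $(Z,(\varepsilon_j)_{j\ne i})$, so (\ref{cancel}) yields $\E[Y|\bX_{m'}]=\E[X_q|\bX_{m'}]$. Since $Y$ takes two values, this proves $(ii)$.

If $m'$ meets $m$, the martingale property gives $\E[X_q|\bX_{m'}]=X_j$ with $j=\max(m'\cap m)$. Otherwise this expectation is $s_0$, which equals $X_j$ for any $j\in m'$. As $x_j=\ell(x)+\sigma(x)u_j(x)$, condition $(\mathbf F_{m'})$ holds for non-empty $m'$ with $\varphi_{m'}(v)=v_j$. This function belongs to $\mathcal H(\beta,2)$.

\medskip
{\it Step 3: separation of directions.} Let $m'\supset m$, and let $x,x'$ be the values of $\bX$ produced by distinct values $(z,e)$, $(z',e')$ of $(Z,\varepsilon)$. We claim that
\begin{equation}\label{sep}
\|u(x_{m'})-u(x'_{m'})\|\ge c/K .
\end{equation}
Consider the antisymmetric bilinear forms
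\begin{align*}
\Delta_j(x,x')&=x_1x'_j-x_jx'_1&&\mbox{(cosine, $2\le j\le q$)},\\
\Delta_j(x,x')&=(x_2-x_1)(x'_j-x'_1)-(x_j-x_1)(x'_2-x'_1)&&\mbox{(Pearson, $3\le j\le q$)}.
\end{align*}
With $u=u(x_{m'})$ and $u'=u(x'_{m'})$, we have $\Delta_j(x,x')=\sigma(x_{m'})\sigma(x'_{m'})\Delta_j(u,u'-u)$. Hence, for all vectors with entries bounded by a constant,
\begin{equation}\label{det}
|\Delta_j(x,x')|\le C\|u-u'\|.
\end{equation}

Suppose first that $z\ne z'$. In the Pearson case with $z_2\neq z_2'$, the numbers $u_2-u_1$ and $u_2'-u_1'$ have opposite signs and modulus at least $c$, so (\ref{sep}) holds. In all other cases there is an admissible $j$ with $|z_j-z_j'|\ge1/K$. Then $\Delta_j(x,x')$ is within $Ch$ of $s_0\lambda(z'_j-z_j)$ (cosine) or of $\lambda^2z_2(z'_j-z_j)$ (Pearson), where $C$ does not depend on $h_0$. For $h_0$ small enough, $|\Delta_j(x,x')|\ge c/K$, and (\ref{det}) gives (\ref{sep}).

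Suppose next that $z=z'$, and put $v=e'-e\ne0$. Then $\Delta_j(x,x')=\lambda h\Delta_j(x,v)$, where $\Delta_j(x,v)$ equals
$$-x_jv_1+x_1v_j\qquad\mbox{or}\qquad (x_j-x_2)v_1+(x_1-x_j)v_2+(x_2-x_1)v_j .$$
The coefficients of the $v_i$ have modulus at least $c$, and the ratio of any two moduli is at most $B$. This follows from $|x_i-s_0|\le s_0/4$ in the cosine case and from (\ref{gaps}) in the Pearson case. Choose $j$ so that some term is nonzero. Since $|v_i|\in\{0,2(3B)^i\}$, the nonzero term of highest index is at least three times as large as each other term. So $|\Delta_j(x,v)|\ge c$, and (\ref{sep}) follows again. In particular, $\bX_m$ determines $(Z,\varepsilon)$.

\medskip
{\it Step 4: subsets containing $m$.} Let $m'\supset m$. We have $\sigma(\bX_{m'})\ge1$ in the cosine case, and $\sigma(\bX_{m'})\ge|X_2-X_1|/\sqrt2\ge c$ in the Pearson case. Fix a smooth function $\psi$ supported in the unit ball with $\psi(0)=1$, and let $\delta$ be one third of the right-hand side of (\ref{sep}). Then $(\mathbf F_{m'})$ holds with
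$$\varphi_{m'}(v)=v_q+\sum_x\frac{\theta_{Z(x)}\chi(x)}{\sigma(x_{m'})}\,\psi\left(\frac{v-u(x_{m'})}\delta\right),$$
where $x$ runs over the values of $\bX$. The terms of the sum have disjoint supports, so the sum lies in $\mathcal H(\beta,C\alpha_0K^{-\beta}\delta^{-\beta})$. This class is contained in $\mathcal H(\beta,1)$ for $\alpha_0$ small enough, which proves $(i)$.

Last, fix a value $x$ of $\bX$ and $t\in(0,1]$. With probability at least $ct^D$, the variables $\xi$ and $\varepsilon$ take the same values as for $x$, and each $G_j$ is within $t$ of its value for $x$. On this event $\|u(\bX_m)-u(x_m)\|\le Ct$, because $\sigma\ge c$. A small constant $t$ gives $(iii)$.
\end{pf}

\section{Consistency}
We begin with two elementary facts.

\begin{fact}\label{f1}
A complete user has $S_i=1-\|U_i-U\|^2/2$, and any other user of $\cR_n$ has $S_i\le1-1/d$. Hence a complete user with $\|U_i-U\|<r_0$ is ranked before all incomplete users.
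\end{fact}

\begin{fact}\label{f2}
If $V$ is a sum of independent variables with values in $[0,b]$, then $\E[1/(1+V)]\le(4b+2)/\E V$. Indeed, Chebyshev's inequality gives $\prob(V<\E V/2)\le4b/\E V$.
\end{fact}

Call a sequence of estimates {\it consistent under $(\mathbf F)$} if $\E|\hat\eta_n-\eta|\to0$ for every $P$ satisfying $(\mathbf F)$. No smoothness is required, and the ratings may be discrete.

\begin{theo}\label{cons}
The sequence $(\eta_n)$ is consistent under $(\mathbf F)$ if and only if
\begin{equation}\label{cond}
k_n\to\infty\quad\mbox{and}\quad N_n/k_n\to\infty\quad\mbox{in probability.}
\end{equation}
Moreover, there exists a sequence of estimates which is consistent under $(\mathbf F)$ if and only if $N_n\to\infty$ in probability.
\end{theo}

So the NN rule, with a suitable $k_n$, is consistent whenever any procedure is. Here are three illustrations.

\begin{exmp}\label{seq}
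In the sequential model, put $p_m=\prob(M=m)$. Given $M=m$ and $\cR_n$, the users of $\cR_n$ are complete independently, each with probability at least $p_m$, because $M_i^1$ is distributed as $M$. Comparison with a binomial variable gives
\begin{equation}\label{binom}
\E\left[\frac1{1+N_n}\,\Big|\,M,\cR_n\right]\le\frac1{p_M|\cR_n|}.
\end{equation}
Thus (\ref{cond}) says that $k_n\to\infty$ and $k_n/|\cR_n|\to0$ in probability. This contains Theorem 4.1 of \cite{BCR} and adds a converse. It does not use the assumption that users eventually rate all items.
\end{exmp}

\begin{exmp}\label{sparse}
Let $M=m$ be fixed, and let each entry of the database be revealed independently with probability $p_n$. Then $N_n$ is binomial with mean $np_n^{|m|+1}$. Consistency is possible exactly when this mean tends to infinity.
\end{exmp}

\begin{exmp}\label{zscore}
The direct Pearson analogue of (\ref{cos}) is
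$$\ell+\frac\sigma k\sum_{i\in I_n}\frac{Y_i-\ell_i}{\sigma_i}.$$
It can fail even when no entry is missing. Let $d=3$, $s_0=(1+s)/2$, $b=(s-1)/8$ and
$$\bX=s_0\one+bA\,(0,\xi_2,\xi_2+\xi_3),\qquad Y=X_3+b\xi_4,$$
where $A$ is uniform on $(0,1)$, the $\xi_j$ are uniform signs, and all are independent. Condition $(\mathbf F)$ holds since $\eta=X_3$. The neighbors are selected from the signs $\xi_2,\xi_3$ alone. So, with probability at least $1-1/e$, one of them has $A_i\le1/k$. Reversing the sign $\xi_4$ of that user moves the estimate by at least $cA$. The risk is therefore at least $c$ for all $1\le k\le n$, with or without projection onto $[1,s]$.
\end{exmp}

The proof of Theorem \ref{cons} rests on a reduction to complete users, which sharpens Proposition 4.1 of \cite{BCR}. Fix a pattern with $k<N$. Let $I^\star$ consist of the $k$ complete users with the smallest $\|U_i-U\|$, ties being broken by indices, and let $\rho$ be the $(k+1)$th smallest of these distances. Let $\eta_n^\star$ be defined as $\eta_n$, with $I^\star$ in place of $I_n$.

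\begin{pro}\label{red}
For every pattern with $k<N$, we have $\E|\eta_n-\eta_n^\star|\le Ck/N$.
\end{pro}

\begin{pf}{Proposition \ref{red}}
Both estimates are bounded by $C$. By Fact \ref{f1}, they coincide when $\rho<r_0$. By Lemma \ref{radius} and Markov's inequality, $\prob(\rho\ge r_0)\le Ck/N$.
\end{pf}

\begin{pf}{Theorem \ref{cons}}
{\it Sufficiency.} Fix $P$. The risk of $\eta_n^\star$ depends on the pattern only through $(m,k,N)$. Fix $m$, and let $k\to\infty$ and $k/N\to0$. In the cosine case, Lemma \ref{local}$(i)$ with $f=Y/\sigma$ gives $\E|\eta_n^\star-\eta|\to0$, because $\E[Y/\sigma|U]=\varphi_m(U)$.

In the Pearson case, put $w(U)=\E[\sigma^2|U]$. By $(\mathbf F)$, $\E[\sigma(Y-\ell)|U]=\varphi_m(U)w(U)$. The same lemma shows that, in probability,
$$\frac1k\sum_{i\in I^\star}\sigma_i(Y_i-\ell_i)\to\varphi_m(U)w(U),\qquad \frac1k\Big(1+\sum_{i\in I^\star}\sigma_i^2\Big)\to w(U).$$
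Now $w(U)>0$ a.s.\ on $[\sigma>0]$, while $\eta_n^\star=\ell=\eta$ on $[\sigma=0]$. So $\eta_n^\star\to\eta$ in probability, and in $L_1$ by boundedness.

By Proposition \ref{red}, for each $\epsilon>0$ there is thus a $t$ such that $r_n(\eta_n,P)\le\epsilon$ whenever $k_n\ge t$ and $N_n\ge tk_n$. Since $r_n(\eta_n,P)\le C$, condition (\ref{cond}) implies consistency. If $N_n\to\infty$ in probability, then $k_n=\lceil\sqrt{1+N_n}\,\rceil$ satisfies (\ref{cond}).

\medskip
{\it Necessity.} Take $\beta=1$ and $L=3$, and fix $m$ and $K$. The finitely many laws of Lemma \ref{assouad} satisfy $(\mathbf F)$ and do not depend on $n$. By part $(i)$ of that lemma, the average of $\E|\hat\eta_n-\eta|$ over these laws is at least
$$cK^{-1}\,\prob\big(M=m,\ N_n\le K^{2+D(m)}\big)$$
for any estimate. As $m$ and $K$ are arbitrary, consistency forces $N_n\to\infty$ in probability. In the same way, part $(ii)$ shows that consistency of $\eta_n$ forces $N_n/k_n\to\infty$ in probability. Finally, if $\eta_n$ is consistent, Lemma \ref{var}$(i)$ and dominated convergence in $\theta$ give $\E[k_n^{-1/2}\one_{[M=m]}]\to0$ for every $m$. Hence $k_n\to\infty$ in probability.
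\end{pf}

\section{Rates of convergence}
The two theorems of this section hold for every $n$ and every value of the pattern, with constants that depend on neither. We write $D=D(M)$.

\begin{theo}\label{rate}
Let $0<\beta\le1$. Put $v(k)=1/k$ in the cosine case and $v(k)=\log(2k)/k$ in the Pearson case. Then, for every $k_n\ge1$,
$$\sup_{P\in\cP}r_n(\eta_n,P)\asymp\sqrt{v(k_n)}+\left(\frac{k_n}{k_n+N_n}\right)^{\beta/D}.$$
\end{theo}

For $N_n\ge2$, minimizing over $k_n$ gives the order
$$N_n^{-\beta/(2\beta+D)}\ \ \mbox{(cosine)},\qquad\left(\frac{\log N_n}{N_n}\right)^{\beta/(2\beta+D)}\ \ \mbox{(Pearson)}.$$
The logarithm appears because the correlation ignores the spread of a user's ratings. The most correlated users may have a smaller spread than the new user, and they then carry little information about $\varphi_m$. Other weights cannot repair this: for $k_n\le cN_n$, Lemma \ref{var}$(ii)$ gives the lower bound $c\sqrt{v(k_n)}$ for every estimate which reads only the target ratings of the users in $I_n$.

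\begin{theo}\label{minimax}
For every $\beta>0$,
$$\inf_{\hat\eta}\sup_{P\in\cP}r_n(\hat\eta,P)\asymp(1+N_n)^{-\beta/(2\beta+D)},$$
where the infimum is over all estimates. One estimate, which depends on neither $\beta$ nor $L$, attains this order. If $\beta\le1$, it is also attained
\begin{enumerate}
\item[$(i)$] in the cosine case, by (\ref{cos}) with $k_n=\lceil(1+N_n)^{2\beta/(2\beta+D)}\rceil$;
\item[$(ii)$] in the Pearson case, by (\ref{pea}) with $I_n$ replaced by $\{i\in\cR_n:S_i>1-t^2/2\}$, where $t=r_0(1+N_n)^{-1/(2\beta+D)}$.
\end{enumerate}
\end{theo}

Correlation thresholds, as in $(ii)$, were already used in \cite{SM}. The two theorems show that, for the rule (\ref{pea}), a threshold has a strictly better worst-case rate than any number $k_n$ of neighbors.

\begin{exmp}({\bf cont.\ Example \ref{seq}})
Consider the cosine case with $\beta=1$ and deterministic $k_n$. Theorem \ref{rate}, inequality (\ref{binom}) and Jensen's inequality give
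$$\E|\eta_n-\eta|\le C'\left\{\frac1{\sqrt{k_n}}+\E\left[\min\Big(1,\frac{k_n}{|\cR_n|}\Big)^{1/(|M|-1)}\right]\right\}$$
for $|M|\ge2$, where $C'$ also depends on the law of $M$. Theorem 5.1 of \cite{BCR} requires $|M|\ge4$, and its bound has the two further terms $k_n\E[1-N_n/|\cR_n|]$ and $\prob(N_n=0)$.

The first of these can dominate. Let $d\ge5$ and $\cR_n=\{1,\dots,n\}$. Suppose that each user rates four uniformly chosen items on arrival, and the others after an independent delay which exceeds $j$ with probability of order $j^{-a}$, where $0<a<3/5$. That term is then of order $k_nn^{-a}$, so the bound of \cite{BCR} is at best of order $n^{-a/3}$. Ours is of order $n^{-1/5}$ for $k_n\sim n^{2/5}$, whatever the value of $a$.
\end{exmp}

\begin{exmp}({\bf cont.\ Example \ref{sparse}})
Suppose that $\E N_n=np_n^{|m|+1}\ge1$. The minimax value of the unconditional risk is then of order
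$$\big(np_n^{|m|+1}\big)^{-\beta/(2\beta+D)}.$$
The upper bound follows from $\E[1/(1+N_n)]\le1/\E N_n$ and Jensen's inequality. For the lower bound, apply Lemma \ref{assouad}$(i)$ on the event $[N_n\le2\E N_n]$, which has probability at least $1/2$. When $p_n\to0$, the users of $\cR_n$ who miss just one item of $m$ outnumber the complete ones, on average, by a factor of order $1/p_n$. Even so, they do not improve the rate.
\end{exmp}

\begin{pf}{Theorem \ref{rate}}
{\it Upper bound.} Fix the pattern. The risk is bounded, so we may assume that $k<N$. By Proposition \ref{red} and since $\beta\le D$, it is enough to treat $\eta_n^\star$. Write $\varphi=\varphi_m$ and, for complete users, $\zeta_i=Y_i-\ell_i-\sigma_i\varphi(U_i)$. Condition on $\bX_m$ and $(\bX_{i,m})_{i\in\cL_n}$. Then $I^\star$ is fixed, and the $\zeta_i$ are independent, centered and bounded by $s$.

In the cosine case,
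$$\eta_n^\star-\eta=\frac\sigma k\sum_{i\in I^\star}\left(\frac{\zeta_i}{\sigma_i}+\varphi(U_i)-\varphi(U)\right)$$
with $\sigma_i\ge1$. Therefore $\E|\eta_n^\star-\eta|\le C(k^{-1/2}+\E\rho^\beta)$.

In the Pearson case, let $V=\sum_{i\in I^\star}\sigma_i^2$. The projection $\Pi$ can only reduce the error, so
$$|\eta_n^\star-\eta|\le\frac\sigma{1+V}\left|\sum_{i\in I^\star}\sigma_i\zeta_i+\sum_{i\in I^\star}\sigma_i^2\big(\varphi(U_i)-\varphi(U)\big)-\varphi(U)\right|.$$
The conditional mean of the right-hand side is at most $\sigma(s\sqrt V+LV\rho^\beta+L)/(1+V)$. Consequently,
\begin{equation}\label{bv}
\E|\eta_n^\star-\eta|\le C\left\{\left(\E\frac{\sigma^2}{1+V}\right)^{1/2}+\E\rho^\beta\right\}.
\end{equation}
By Lemma \ref{local}$(ii)$, the first term is at most $C\sqrt{v(k)}$. In both cases, Lemma \ref{radius} and Jensen's inequality give $\E\rho^\beta\le C(k/N)^{\beta/D}$.

\medskip
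{\it Lower bound.} Lemma \ref{assouad}$(ii)$ with $K=\lceil(C_0(1+N/k))^{1/D}\rceil$ shows that the supremum is at least $c(k/(k+N))^{\beta/D}$. Lemma \ref{var} shows that it is at least $c\sqrt{v(k)}$, except in the Pearson case with $N<C_1k$. In that case the first bound is already a positive constant.
\end{pf}

\begin{pf}{Theorem \ref{minimax}}
The lower bound is Lemma \ref{assouad}$(i)$ with $K=\lceil(1+N)^{1/(2\beta+D)}\rceil$. Statement $(i)$ follows from Theorem \ref{rate}.

For $(ii)$, we may assume that $N\ge1$. By Fact \ref{f1}, the selected users are the complete ones whose $U_i$ lies in the open ball $\mathcal B^\circ(U,t)$. Hence (\ref{bv}) holds with $t$ in place of $\rho$, the sum $V$ now running over these users. Let $\nu(\cdot)=\E[\sigma^2\one_{[U\in\,\cdot\,]}]$. Fact \ref{f2}, applied conditionally on $\bX$, gives
$$\E\frac{\sigma^2}{1+V}\le\frac CN\int\frac{\nu(dv)}{\nu(\mathcal B^\circ(v,t))}\le\frac C{Nt^D}.$$
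For the last inequality, split $\Sigma_m$ into at most $Ct^{-D}$ sets of diameter less than $t$; each contributes at most $1$ to the integral. The risk is thus at most $C(t^\beta+(Nt^D)^{-1/2})$, as required.

\medskip
For general $\beta$ we combine two known results, as Yang et al.\ \cite{YKT} do for ordinary regression. Consider i.i.d.\ data with an arbitrary design, a response bounded by $s$, and regression function $f$.
\begin{enumerate}
\item[(a)] Let $\mathcal F$ be a finite-dimensional linear space of bounded functions. From $N'$ observations, the estimate of Forster and Warmuth \cite{FW} has mean squared error at most $2s^2\dim(\mathcal F)/N'+\inf_{g\in\mathcal F}\E(g-f)^2$ (see also \cite[Theorem 1]{YKT}).
\item[(b)] Among $H$ estimates bounded by $s$, select one with least empirical squared error on $N''$ new observations. Its mean squared error is at most twice the smallest of the $H$ mean squared errors, plus $C(1+\log H)/N''$ \cite[Theorem 7.1]{GKKW}.
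\end{enumerate}
If $N<2$, output $1$. Otherwise, for $0\le p\le N$ and $1\le K\le N$, partition $\R^m$ into cubes of side $1/K$. At most $CK^D$ of them meet $\Sigma_m$. Let $\mathcal F_{p,K}$ be the space of functions $\sigma(x)g(u(x))$, where $g$ is a polynomial of degree at most $p$ on each cube. Apply (a) to the responses $Y_i-\ell_i$ of half of the complete users, add $\ell(x)$, and project onto $[1,s]$. Then select $(p,K)$ by (b) on the other half.

Suppose that $N\ge\max(2,\beta)$, the claim being trivial otherwise. For $p=\lceil\beta\rceil-1$, the space $\mathcal F_{p,K}$ has dimension at most $CK^D$. By Taylor's formula, it approximates $\sigma\varphi_m(u)$ uniformly within $CK^{-\beta}$. The selected estimate therefore has mean squared error at most
$$C\left(\frac{K^D}N+K^{-2\beta}+\frac{\log N}N\right)$$
for every $K\le N$. Take $K=\lceil N^{1/(2\beta+D)}\rceil$ and apply the Cauchy--Schwarz inequality.
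\end{pf}

\section{Technical lemmas}
The pattern is fixed throughout this section. In the first two lemmas, $k<N$, and $I^\star$ and $\rho$ are as in section 4. The first lemma is the spherical form of a classical packing argument (see Biau and Devroye \cite[Chapter 2]{BD}).

\begin{lem}\label{radius}
We have $\E\rho^D\le Ck/N$.
\end{lem}

\begin{pf}{Lemma \ref{radius}}
Relabel the complete users $1,\dots,N$ and put $U_0=U$. For $0\le i\le N$, let $\rho_i$ be the $(k+1)$th smallest distance from $U_i$ to the other $N$ points. No point belongs to $k+2$ of the open balls $\mathcal B^\circ(U_i,\rho_i/2)$. Otherwise, the center $U_i$ of the largest such ball would have $k+1$ other centers at distance less than $\rho_i$.

Equip $\Sigma_m$ with the uniform probability on the sphere, plus a unit mass at the isolated point if there is one. An open ball of radius $r\le1$ centered in $\Sigma_m$ has mass at least $cr^D$. Hence $\sum_i\rho_i^D\le C(k+1)$. Each $\rho_i$ is distributed as $\rho$, and the result follows.
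\end{pf}

Next we use two consequences of the Besicovitch covering theorem (Mattila \cite[Corollary 2.14 and Theorem 2.19]{Mat}). Let $\mu$ be a probability and $\nu$ a finite measure on $\R^m$, and let $\mathcal B(v,r)$ denote the closed ball. First, the $\mu$-averages of a bounded measurable function over $\mathcal B(v,r)$ tend to its value at $v$ as $r\to0$, for $\mu$-almost all $v$. Second,
\begin{equation}\label{maximal}
\nu\left\{v:\ \sup_{r>0}\frac{\mu(\mathcal B(v,r))}{\nu(\mathcal B(v,r))}>\frac1t\right\}\le Ct,\qquad t>0.
\end{equation}
Part $(i)$ below follows the method of Devroye \cite{Dev}, with ties handled as in Chaudhuri and Dasgupta \cite{CD}. Part $(ii)$ is what the Pearson rate requires.

\begin{lem}\label{local}
$(i)$ For every bounded measurable $f$, as $k\to\infty$ and $k/N\to0$,
$$\E\left|\frac1k\sum_{i\in I^\star}f(\bX_{i,m},Y_i)-\E[f(\bX_m,Y)\,|\,U]\right|\to0.$$
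$(ii)$ With $V=\sum_{i\in I^\star}\sigma_i^2$, we have $\E[\sigma^2/(1+V)]\le C\log(2k)/k$.
\end{lem}

\begin{pf}{Lemma \ref{local}}
Give the complete users independent marks $\tau_i$, uniform on $(0,1)$, and break ties by marks. This changes none of the expectations above, because sorting by marks produces an i.i.d.\ sample. Let $(\rho,\tau)$ be the $(k+1)$th smallest pair $(\|U_i-U\|,\tau_i)$ in lexicographic order. Given $(\bX,\rho,\tau)$, the $k$ selected users, taken in random order, are i.i.d. Their law is that of a generic user $(\bX',Y')$, with direction $U'$, reweighted in proportion to
$$(1-\tau)\one_{[\|U'-U\|<\rho]}+\tau\one_{[\|U'-U\|\le\rho]}.$$
Put $f_r(v)=\E[f(\bX'_m,Y')\,|\,U'\in\mathcal B(v,r)]$. The mean $\bar f$ of $f$ under the reweighted law is a convex combination of its means over the open and the closed ball of radius $\rho$, a null ball having weight zero. So, for every $\delta>\rho$,
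\begin{equation}\label{sandwich}
\inf_{0<r<\delta}f_r(U)\le\bar f\le\sup_{0<r<\delta}f_r(U).
\end{equation}
For any fixed $\delta>0$, the expectation in $(i)$ is therefore at most
$$\frac{\|f\|_\infty}{\sqrt k}+2\|f\|_\infty\prob(\rho\ge\delta)+\E\sup_{0<r<\delta}\big|f_r(U)-\E[f|U]\big|.$$
The second term tends to $0$ by Lemma \ref{radius}. The third tends to $0$ with $\delta$, by differentiation and dominated convergence. This proves $(i)$.

For $(ii)$, take $f=\sigma^2$. Let $\mu$ be the law of $U$ and $\nu(\cdot)=\E[\sigma^2\one_{[U\in\,\cdot\,]}]$, so that $f_r(v)=\nu(\mathcal B(v,r))/\mu(\mathcal B(v,r))$. Put $f_*=\inf_{r>0}f_r$. The mass of $\nu$ is at most $ds^2$, so (\ref{maximal}) gives $\nu(f_*<t)\le C\min(1,t)$. By (\ref{sandwich}) and Fact \ref{f2},
\begin{align*}
\E\frac{\sigma^2}{1+V}&\le C\int\min\Big(1,\frac1{kf_*}\Big)\,d\nu=C\int_0^1\nu\Big(f_*<\frac1{kt}\Big)\,dt\\
&\le C\int_0^1\min\Big(1,\frac1{kt}\Big)\,dt=C\,\frac{1+\log k}k .
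\end{align*}
\end{pf}

The last two lemmas use the two-point method and Assouad's averaging (Tsybakov \cite[Chapter 2]{Tsy}), in the following form. If two laws of the data have Kullback--Leibler divergence at most $1/2$, their total variation distance is at most $1/2$ by Pinsker's inequality. The two expected absolute errors of any estimate then add up to at least half the distance between the two targets. Recall also that the divergence between Bernoulli laws with parameters $p,p'\in[1/4,3/4]$ is at most $6(p-p')^2$. We decrease the constant $\alpha_0$ of Proposition \ref{hard} when necessary.

\begin{lem}\label{assouad}
Let $K\ge1$ and $\alpha=\alpha_0K^{-\beta}$. Let $\bar r(\hat\eta)$ be the average of $r_n(\hat\eta,P_\theta)$ over $\theta\in\{-\alpha,\alpha\}^{\mathcal Z}$, with $P_\theta$ as in Proposition \ref{hard}.
\begin{enumerate}
\item[$(i)$] If $N\le K^{2\beta+D}$, then $\bar r(\hat\eta)\ge cK^{-\beta}$ for every estimate $\hat\eta$.
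\item[$(ii)$] There is a constant $C_0$ such that $\bar r(\eta_n)\ge cK^{-\beta}$ whenever $K^D\ge C_0(1+N/k)$.
\end{enumerate}
\end{lem}

\begin{pf}{Lemma \ref{assouad}}
Condition on $\bX=x$, and let $z=Z(x)$. Group the parameters into pairs $\theta,\theta'$ which differ only at $z$. The two targets of a pair differ by $2\alpha|\chi(x)|$. Since $|\chi|\ge c$, it suffices to show that the two expected errors add up to at least $\alpha|\chi(x)|$.

$(i)$ By Proposition \ref{hard}$(ii)$, the ratings revealed by an incomplete user have the same law under $\theta$ and $\theta'$. The entire row of a complete user contributes at most $C\alpha^2/K^D$ to the divergence. The total divergence is thus at most $C\alpha_0^2NK^{-2\beta-D}\le1/2$, for $\alpha_0$ small enough.

$(ii)$ Couple the two databases, independently across users. Incomplete users reveal identical ratings. A complete user has the same $\bX_i$ in both, and target ratings with
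$$\prob(Y_i\ne Y_i'\,|\,\bX_i)\le C\alpha\one_{[Z(\bX_i)=z]}.$$
The set $I_n$ is the same in both databases. Let $N_+$ be the number of complete users with $\|U_i-U\|<r_0$. By Fact \ref{f1}, $I_n$ is either empty or contains at least $\min(k,N_+)$ complete users, and each of these has $\sigma_i\ge c$. For both (\ref{cos}) and (\ref{pea}), the two values of the estimate therefore satisfy
$$|\eta_n-\eta_n'|\le C\left(\frac1k+\frac1{1+N_+}\right)\sum_{i\in\cL_n}\one_{[Y_i\ne Y_i']}.$$
In the $i$th term, bound $N_+$ from below by the same count with user $i$ removed. This count is independent of user $i$. By Proposition \ref{hard}$(iii)$, it is binomial with parameters $N-1$ and $p\ge c$, and the reciprocal of one plus such a variable has mean at most $1/(Np)$. Hence
$$\E|\eta_n-\eta_n'|\le C\alpha\,\frac{1+N/k}{K^D}\le\alpha|\chi(x)|$$
for $C_0$ large enough. The triangle inequality completes the proof.
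\end{pf}

\begin{lem}\label{var}
Let $\beta\le1$, and let $\hat\eta$ be an estimate which depends on the target ratings only through $(Y_i)_{i\in I_n}$.
\begin{enumerate}
\item[$(i)$] There is a family $(Q_\theta)_{0\le\theta\le\alpha_0}$ in $\cP$, depending on the pattern only through $m$, such that $\int_0^{\alpha_0}r_n(\hat\eta,Q_\theta)\,d\theta\ge c/\sqrt k$.
\item[$(ii)$] In the Pearson case, there is a constant $C_1$ such that, if $N\ge C_1k$,
$$\sup_{P\in\cP}r_n(\hat\eta,P)\ge c\sqrt{\log(2k)/k}.$$
\end{enumerate}
\end{lem}

\begin{pf}{Lemma \ref{var}}
{\it Step 1: a one-parameter family.} Let $Q_\theta$ be the law of Proposition \ref{hard} with $K=1$ and all $\theta_z$ equal to $\theta$. The design is then a function of $\omega=(\xi,\varepsilon)$, each value of which has probability at least $c$.

In the Pearson case we allow a deformation. Let $(A,T)$ be a finitely valued pair in $(0,1]\times[0,t_0]$, independent of $\omega$, where $t_0<1$ is a small constant. Replace $G_3=1$ by $1+T$, which preserves (\ref{gaps}), and put
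$$\bX=s_0\one+\lambda AW,\qquad\E[Y\,|\,\omega,A,T]=X_q+\theta A\chi .$$
The undeformed family has $A=1$ and $T=0$. We check that $Q_\theta\in\cP$ for every law of $(A,T)$.

For $m'\not\supset m$, Step 2 of the proof of Proposition \ref{hard} applies conditionally on $(A,T)$. For $m'\supset m$, the direction $u(\bX_{m'})=u(W_{m'})$ does not depend on $A$; denote it by $u_\omega(T)$. We have
\begin{equation}\label{bilip}
c|t-t'|\le\|u_\omega(t)-u_\omega(t')\|\le C|t-t'|,\qquad\|u_\omega(t)-u_{\omega'}(t')\|\ge c\quad(\omega\ne\omega').
\end{equation}
The upper bound holds because $\sigma(W_{m'})\ge c$. The first lower bound follows from (\ref{det}) and the identity $\Delta_3(W(t),W(t'))=4^3\xi_3(W_2-W_1)(t'-t)$. The second follows, for $t_0$ small enough, from (\ref{sep}) at $t=t'=0$ and the upper bound.

Thus $\bX_{m'}$ determines $(\omega,T)$ through its direction, and then $A$ through its scale. Moreover,
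$$A\chi=\sigma(\bX_{m'})\,g(u(\bX_{m'})),\qquad\mbox{where }g(u_\omega(t))=\frac{\chi}{\lambda\,\sigma(W_{m'}(t))}.$$
By (\ref{bilip}), $g$ is bounded by $C$ and $C$-Lipschitz. It extends to the unit ball with the same bounds. So $v\mapsto v_q+\theta g(v)$ lies in $\mathcal H(\beta,3)$ for $\alpha_0$ small enough.

\medskip
{\it Step 2: a general bound.} Condition on the full vectors $\bX,\bX_1,\dots,\bX_n$, whose law does not depend on $\theta$. This fixes $I_n$ and $V_A=\sum_{i\in I_n}A_i^2$. The laws of $(Y_i)_{i\in I_n}$ under $\theta$ and $\theta+\gamma$ have divergence at most $C\gamma^2V_A$, and the targets differ by $\gamma A|\chi|$. Take $\gamma=c(1+V_A)^{-1/2}$, with $c\le\alpha_0/2$ so small that the divergence is at most $1/2$. Integrating the two-point bound over $\theta\in[0,\alpha_0/2]$ and taking expectations, we obtain
\begin{equation}\label{bayes}
\int_0^{\alpha_0}r_n(\hat\eta,Q_\theta)\,d\theta\ge c\,\E\frac A{\sqrt{1+V_A}}.
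\end{equation}
For the undeformed family $V_A\le k$, and $(i)$ follows.

\medskip
{\it Step 3: choice of $(A,T)$.} Let $H=\lfloor N/(C_1k)\rfloor\ge1$ and $\Lambda=1+\lfloor\frac14\log_2k\rfloor$. Draw a group $\Gamma$ uniformly in $\{1,\dots,H\}$. Independently, draw a level $\kappa$ which equals $0$ with probability $1/2$ and each of $1,\dots,\Lambda$ with probability $1/(2\Lambda)$. Put
$$T=\frac{t_0\Gamma}{2H}+\delta b^\kappa,\qquad A=\begin{cases}k^{-1/2}&\mbox{if }\kappa=0,\\2^{\kappa-\Lambda}&\mbox{if }\kappa\ge1.\end{cases}$$
Here $b$ satisfies $c(b-1)>C$ for the constants of (\ref{bilip}), and $\delta>0$ is small, depending on $H$ and $\Lambda$.

Fix the new user's $(\omega,\Gamma,\kappa)$, with $\kappa\ge1$. Call a complete user {\it close} if that user has the same $\omega$ and $\Gamma$, and a level at most $\kappa$. By (\ref{bilip}), close users satisfy $\|U_i-U\|\le C\delta b^\kappa$. Complete users with the same $\omega$ and $\Gamma$ but a higher level are at distance at least $c\delta(b-1)b^\kappa$. All other complete users stay at a positive distance as $\delta\to0$. So, for small $\delta$ and in view of Fact \ref{f1}, the close users are ranked before all others.

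The number of close users of level $0$ is binomial with mean at least $cN/H\ge cC_1k$. Choose $C_1$ so that this is at least $16k$. By Chebyshev's inequality, there are at least $k$ such users with probability at least $3/4$, and $I_n$ then contains only close users.

Users of level $0$ contribute at most $1$ to $V_A$. The sum of $A_i^2$ over all close users of positive level has mean at most
$$\frac N{2H\Lambda}\sum_{j=1}^\kappa4^{j-\Lambda}\le C\,\frac{kA^2}\Lambda .$$
By Markov's inequality, it follows that $V_A\le1+CkA^2/\Lambda$ with probability at least $1/2$. Since $A^2\ge4^{1-\Lambda}\ge k^{-1/2}$, we have $kA^2/\Lambda\ge\sqrt k/\Lambda\ge c$. On the same event, therefore,
$$\frac A{\sqrt{1+V_A}}\ge c\sqrt{\frac\Lambda k}.$$
As $\prob(\kappa\ge1)=1/2$ and $\Lambda\asymp\log(2k)$, inequality (\ref{bayes}) gives $(ii)$.
\end{pf}

\end{document}
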